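# The Transient and the Permanent: On the Simplicity Bias of Gradient Descent under Logistic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) is believed to prefer simpler classifiers than Adam. Vasudeva et al. proved such a separation for two-layer ReLU networks on a Gaussian mixture, using population gradients and the correlation loss. We study how far their theorem on GD extends to the logistic loss and to finite samples. Let $\alpha$ be the initialization scale. With population gradients the conclusion fails: gradient flow leaves the linear classifier after an explicit multiple of $\log(1/\alpha)$ time. With $n$ samples, the outcome is governed by an explicit exponent $\nu\in(0,1)$ that varies continuously with the distribution. Above $n=\alpha^{-\nu}$, the flow escapes with high probability. Below this threshold, for samples augmented with the mirror symmetry of the distribution, it stays linear forever with probability greater than $1/4$. It also escapes with probability bounded away from zero, so the implicit bias remains random as $n\to\infty$.

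## 1 Introduction

Networks trained with gradient descent often rely on simple features even when better ones are available [2]. Vasudeva, Lee, Sharan and Soltanolkotabi [1] showed that this *simplicity bias* depends on the optimizer. On a mixture of three Gaussians, gradient flow (GF) drives a two-layer ReLU network to a linear classifier, while Adam without momentum (signGD) finds a piecewise linear one.

Their theorems assume infinitely many samples and the correlation loss, under which neurons do not interact. Their finite-sample experiments with the logistic loss look similar, and they leave the removal of both assumptions open. The results known to us in which GF remains linear forever [5–8] need an empty region around the kinks of the neurons. Gaussian data leave no such region. This raises the question:

> *Under the logistic loss, how much time and how many samples does GD need to overcome its simplicity bias?*

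We study this question for the network and data of [1], initialized at scale $\alpha\to0$. Our contributions are as follows.

- *With enough data, simplicity bias is transient.* For the population, or for $n\ge\alpha^{-\nu-\epsilon}$ samples, GF is asymptotically linear until time $(\nu/\lambda)\log(1/\alpha)$. It then beats every linear classifier through the origin. The constants $\nu$ and $\lambda$ are explicit.
- *We prove a matching sample lower bound.* For $n\le\alpha^{-\nu+\epsilon}$ mirror-augmented samples, GF stays linear for all time with probability at least $\pi_0-o(1)$. The explicit constant $\pi_0$ exceeds $1/4$ and tends to $1$ at high signal-to-noise ratio.
- *Below the threshold there is no zero-one law.* GF also escapes with probability bounded away from zero. In this regime, no deterministic limit describes what GF learns.

## 2 Setup

The network is $f(x)=\sum_{k=1}^m a_k\sigma(w_k^\top x)$, where $x\in\mathbb R^2$, $\sigma$ is the ReLU, and the signs $a_k\in\{\pm1\}$ are fixed. There are $m_+$ positive and $m_-$ negative neurons. The network predicts $+1$ exactly when $f>0$. We write $P[h;E]$ for the integral of $h$ over $E$ under a distribution $P$. The loss is $L_P(W)=P[\log(1+e^{-yf(x)})]$.

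**Gradient Flow.** We consider $\dot W\in-\partial L_P(W)$ with the Clarke subdifferential, started at $w_k(0)=\alpha z_k$. Our results hold for every solution.

**SignGD.** The update is $W\leftarrow W-\eta\,\mathrm{sign}(\nabla L_P(W))$.

**Dataset.** We use the isotropic distribution $\mathcal D$ of [1], scaled to unit variance. The label is uniform on $\{\pm1\}$. For $y=1$, the input is drawn from $\mathcal N((\mu_1,\pm\mu),I)$ with a uniform sign. For $y=-1$, it is drawn from $\mathcal N((-\mu_3,0),I)$. Here
$$\mu_1=\tfrac\mu2(\omega-\tfrac1\omega),\qquad \mu_3=\tfrac\mu2(\omega+\tfrac1\omega),\qquad \mu_3^2=\mu_1^2+\mu^2 .$$

The training distribution $P$ is one of the following:

- the population $\mathcal D$;
- an i.i.d. sample of size $n$;
- a *mirrored sample*, consisting of $n$ i.i.d. points and their images under $x_2\mapsto-x_2$.

Mirroring is data augmentation by the symmetry of $\mathcal D$. We write $\mathbb E$ for expectation under $\mathcal D$, and $\phi,\Phi$ for the normal density and distribution function.

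**Assumption 1.** We have $\mu\ge0.8$ and $\omega\ge1+\sqrt2$, so that $\mu_1\ge\mu$. The pairs $(a_k,z_k)$ are fixed, and no $z_k$ lies on the $x_1$-axis. There is a negative neuron, and there are positive neurons on both sides of that axis.

Random signs and Gaussian $z_k$ satisfy this with probability $1-O((3/4)^m)$. Appendix B explains the bound on $\omega$.

**Proposition 1 (Best Linear Predictor).** *Among linear classifiers through the origin, $\mathrm{sign}(x_1)$ has the smallest test error, $e_{\rm lin}=\frac12\Phi(-\mu_1)+\frac12\Phi(-\mu_3)$.*

## 3 Theoretical Results

Let $p(z)=1/(1+e^{-z})$. For $a=\pm1$, define
$$\Gamma_a(A)=\mathbb E\big[(\tfrac{1+y}2-p(Ax_1))x_1;\ ax_1>0\big].$$
This function is strictly decreasing and has a unique root $A_a^*>0$. Among networks whose neurons lie on the $x_1$-axis, the best one equals $A_a^*x_1$ on $\{ax_1>0\}$. Let $L_{\rm lin}$ be its population loss.

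With $\psi(z)=z\Phi(z)+\phi(z)$, the values $F_a=\Gamma_a(0)$ are
$$F_+=\tfrac14(\psi(\mu_1)-\psi(-\mu_3)),\qquad F_-=\tfrac14(\psi(\mu_3)-\psi(-\mu_1)).$$
The presence of each class on the line $x_1=0$ is measured by
$$H_+=\tfrac14(1+\mu^2)\phi(\mu_1),\qquad H_-=\tfrac14\phi(\mu_3),\qquad H=H_+-H_->0 .$$
Our three constants are
$$\nu=1-\frac H{F_+},\qquad \lambda=\frac{m_+H}{A_+^*},\qquad \pi_0=\Big(1-\frac{H_+}{F_+}\Big)\Big(1-\frac{H_-}{F_-}\Big).$$
For $\omega=1+\sqrt2$, the pair $(\nu,\pi_0)$ is about $(0.68,0.48)$ at $\mu=1$ and $(0.87,0.86)$ at $\mu=2$.

### 3.1 Large Samples

**Theorem 1 (Informal).** *For the population, or for $n\ge\alpha^{-\nu-\epsilon}$ i.i.d. or mirrored samples, GF is asymptotically linear until time $(\nu/\lambda)\log(1/\alpha)$. Its test error then falls below $e_{\rm lin}$ by a constant, and its training loss stays below $L_{\rm lin}$ by a constant forever.*

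Full statements and proofs are in Appendix A. The mechanism is as follows. A positive neuron $(u,v)$ with small slope $s=v/u$ obeys roughly
$$u\dot s=(H-\dot u)s .$$
Data near $x_1=0$ push it away from the axis, while its own growth pulls its direction back. Under the correlation loss, $\dot u\to F_+>H$, so slopes decay like $t^{-\nu}$. Under the logistic loss, growth stops when the slopes have size about $\alpha^\nu$. The push remains, and it separates the neurons at rate $\lambda$.

### 3.2 Small Samples

**Theorem 2 (Informal).** *For mirrored samples with $1\ll n\le\alpha^{-\nu+\epsilon}$, GF stays linear forever with probability at least $\pi_0-o(1)$. It also escapes with probability bounded away from zero.*

In a sample, the push $Hs$ becomes a random staircase with steps at scale $1/n$. When $\alpha^\nu\ll1/n$, the neurons reach this scale. If the staircase stays below the line $F_+s$, all positive neurons enter one activation cell and never separate again. Ruin theory gives the probability of a sufficient event for this. If the staircase starts well above the line, the neurons never merge.

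Thus, for mirrored samples and any failure probability below $\pi_0$, the sample size beyond which GF escapes is $\alpha^{-\nu+o(1)}$. Longer training does not reduce it.

### 3.3 Comparison with SignGD

SignGD does not contract the slopes of the positive neurons. The argument for Theorem 2 of [1] therefore tolerates a sample size independent of $\alpha$.

**Proposition 2.** *Suppose that $m_-/2$ positive neurons start on each side of the axis. For every $\epsilon>0$ there are $n_0,j_0,t'>0$ such that the following holds with probability $1-\epsilon$ for $n\ge n_0$. Whenever $\alpha\max_k\|z_k\|<\eta/2$ and $j_0\le j\le t'/\eta$, the test error of signGD at step $j$ is within $\epsilon$ of that of $\mathrm{sign}(3x_1+|x_2|)$. The latter is below $e_{\rm lin}$ for fixed $\omega<3+\sqrt{10}$ and large $\mu$.*

## 4 Related Work

**Simplicity Bias of GD.** Kalimeris et al. [3] observed that networks first behave linearly and later become more complex. Early alignment of neurons was described in [4] and quantified in [6]. Permanent linear behaviour is known for symmetric separable data [5], for a three-point example [6], and in one dimension when the kinks never reach a sample [8].

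The closest result is by Boursier and Flammarion [7]. For regression with a margin, they show that GF stays at a nearly linear solution for *all* sufficiently large $n$. In our setting without a margin, enough samples destroy this behaviour, and we find the exponent at which they do.

**Neuron Splitting.** The instability of duplicated neurons goes back to Fukumizu and Amari [9]; see also [10, 11]. Li et al. [12] prove a logarithmic escape time for a problem with two ReLU neurons. Our escape argument uses this known mechanism. The exponent $\nu$, the sample threshold and the failure of the zero-one law are, to our knowledge, new.

**Adam vs GD.** DePavia et al. [13] show that rotating the data of [1] can make signGD linear, again with population gradients and the correlation loss. Margin characterizations of Adam such as [14] concern networks that fit the training set, and do not describe the plateau studied here.

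## 5 Conclusion

The linear limit of GF in [1] does not survive the logistic loss in the population. Finite samples can restore it, and for mirrored samples they do so up to $n=\alpha^{-\nu+o(1)}$. Natural next steps are the threshold for unaugmented samples and the effect of higher dimension.

## Appendix A: Omitted Proofs

Throughout, $\alpha\to0$ and $n=n(\alpha)\to\infty$. Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $\mu,\omega$ and $(a_k,z_k)$, unless a subscript says otherwise. Terms $o(1)$ are uniform in time, and differential statements hold for almost every $t$.

Put $\kappa=(\log n)^4/n$ for samples and $\kappa=0$ for the population. We use Lemmas 5–7 from Section A.4, and we work on the high-probability event of Lemma 6.

### A.1 Dynamics near the Linear Predictor

Write $w_k=a_k(u_k,v_k)$, and let $a$ denote the sign of the neuron under discussion. When all $u_k>0$, set
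$$s_k=\frac{v_k}{u_k},\quad S=\max_k|s_k|,\quad A_a=\sum_{a_k=a}u_k,\quad B_a=\sum_{a_k=a}v_k,\quad U=A_++A_- .$$
A bound on $S$ includes the assertion that all $u_k>0$.

Let $V$ be the range (maximum minus minimum) of $v_k$ over the positive neurons. Let $R$ be the largest of three other ranges: that of $v_k$ over the negative neurons, and that of $u_k$ within each sign.

The residual $q=\frac{1+y}2-p(f)$ satisfies $|q|\le1$ and $|q-y/2|\le|f|/4$. The flow is
$$(\dot u_k,\dot v_k)=P[q\,x\,\chi_k].\tag{1}$$
Here $\chi_k$ is a convex combination of limits of activation indicators at nearby nonzero weights. It equals $\mathbb 1\{w_k^\top x>0\}$ whenever $w_k^\top x\ne0$. Since $\dot w_k^\top x=0$ at almost every time when $w_k^\top x=0$, the chain rule gives $\frac d{dt}L_P=-\|\dot W\|^2$.

Let $\xi=-x_1/x_2$, and let $f_0=A_ax_1$ on $\{ax_1>0\}$. Directly from the definition of $f$,
$$\begin{aligned}&|f-f_0|\le US|x_2|\ \text{ everywhere},\qquad |f|\le2US|x_2|\ \text{ on }\{|\xi|\le S\},\\ &f=A_ax_1+B_ax_2\ \text{ on }\{ax_1>0,\ |\xi|>S\}.\end{aligned}\tag{2}$$
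In particular, the network predicts $\mathrm{sign}(x_1)$ on $\{|\xi|>S\}$. Since $x_1+sx_2=x_2(s-\xi)$, equation (1) splits as
$$(\dot u_k,\dot v_k)=P[qx;\,ax_1>0]+a\,\mathrm{sign}(s_k)\,P\big[q|x_2|(-\xi,1);\ \xi\text{ between }0\text{ and }s_k\big].\tag{3}$$
A sample with $\xi=s_k$ may be counted fractionally. Finally, let $K_a(A)=\mathbb E[p'(Ax_1)x_2^2;\,ax_1>0]$.

**Lemma 1 (Local Equations).** *Suppose $S\le1$ and $U\le A_+^*+A_-^*+1$. Then*
$$\dot u_k=\Gamma_a(A_a)+O(S^2)+o(1),\qquad \dot v_k=aHs_k-K_a(A_a)B_a+O(S^2)+o(1).\tag{4}$$
*For two neurons of the same sign,*
$$\begin{aligned}\dot v_k-\dot v_l&=a\big(H+O(S)+o(1)\big)(s_k-s_l)+O(\kappa),\\ |\dot u_k-\dot u_l|&\le CS(|s_k-s_l|+\kappa).\end{aligned}\tag{5}$$
*Let $\zeta$ be small and fixed. If also $S\le\zeta$, all $u_k\asymp U$, $R\le2V$ and $\kappa U\le\zeta V$, then*
$$\dot V=(m_+H+O(\zeta))\,V/A_+,\qquad \dot R\le C\zeta\,\dot V.\tag{6}$$
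*In particular, $R\le V$ persists as long as the other hypotheses hold.*

*Proof.* For an interval $I\subset[-S,S]$, (2) and Lemma 6(b) give
$$\begin{aligned}P[q|x_2|;\xi\in I]&=\tfrac12P[y|x_2|;\xi\in I]+O\big(US(|I|+\kappa)\big)\\&=(H+O(S)+o(1))|I|+O(\kappa).\end{aligned}\tag{7}$$
They also give $P[|qx_2\xi|;\xi\in I]\le CS(|I|+\kappa)$. The first term of (3) is common to neurons of the same sign, so (5) follows.

In that first term, replacing $P$ by $\mathcal D$ costs $o(1)$. Replacing $f$ by $A_ax_1+B_ax_2$ then costs $O(S^2)$, by (2). Taylor expansion in $B_a=O(S)$ and mirror symmetry give $(\Gamma_a(A_a),-K_a(A_a)B_a)+O(S^2)$. Together with (7), this proves (4).

For (6), apply (5) to the pairs attaining the ranges, and use
$$s_k-s_l=\frac{(v_k-v_l)-s_l(u_k-u_l)}{u_k}.$$
For positive neurons, $u_k=(1+O(\zeta))A_+/m_+$, because $R\le2V\le4SU$. For negative neurons, the leading term of (5) shrinks the range of $v_k$. ∎

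**Lemma 2 (Alignment).** *There are constants $\tau_0$ and $t_0\le1$ such that, on $[\alpha\tau_0,t_0]$,*
$$u_k\asymp t,\qquad S\le C(\alpha/t)^c+o(1),\qquad \dot u_k,\ u_k/t=F_a+O\big(t+(\alpha/t)^c\big)+o(1).$$
*For every sufficiently large fixed $\tau$, at time $\alpha\tau$ we have $R\le V\le C\alpha\tau$. At that time, each positive neuron has $|v_k|\ge c\alpha$, and $v_k$ has its initial sign.*

*Proof.* Let $g$ and $h_a$ be as in Lemma 5. Velocities are bounded, so (1) equals $g(w_k)+O(t)+o(1)$ when $w_k\neq0$. By Lemma 5(a), $\dot u_k\ge c$ up to a small time $t_0$. By convexity this also holds at $w_k=0$. Hence $u_k\asymp t$ and $S\le C$ on $[\alpha\tau_0,t_0]$.

The population correction to $g_2$ is $\mathbb E[(\frac12-p(f))x_2\chi_k]$. Replacing $f$ by $f_0$ and $\chi_k$ by $\mathbb 1\{ax_1>0\}$ costs $O(tS)$, and what remains vanishes by symmetry. Therefore
$$u_k\dot s_k=h_a(s_k)+O(tS)+o(1).$$
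After decreasing $t_0$, Lemma 5(c) gives $t\dot S\le-cS+o(1)$. This proves the bound on $S$, where we may take $c<1$. The bounds on $\dot u_k$ and $u_k$ follow from $g_1(w_k)=F_a+O(S^2)$.

On $[0,\alpha\tau]$ the velocity is $g(w_k)+o(1)$. By Lemma 5(b), up to errors $o(\alpha)$, $|v_k|$ increases for positive neurons and decreases for negative ones. So the positive neurons keep their signs, and $S\asymp\sum_{a_k=1}|s_k|\ge c\alpha/t$ after time $\alpha\tau_0$.

Let $J=\int_{\alpha\tau_0}^{\alpha\tau}S\,dt$, so that $J\ge c\alpha\log(\tau/\tau_0)$. Since $|g_2(1,s)|\ge c|s|$ for bounded $s$, we get $V(\alpha\tau)\ge cJ$. On the other hand, the decay of $S$ gives, for each $\zeta>0$,
$$R(\alpha\tau)\le C\alpha+C\int_{\alpha\tau_0}^{\alpha\tau} S^2dt\le C_\zeta\alpha+C\zeta J.$$
Choose $\zeta$ small and then $\tau$ large. ∎

Let $\bar A_a$ solve $\dot{\bar A}_a=m_a\Gamma_a(\bar A_a)$ with $\bar A_a(0)=0$. It increases to $A_a^*$.

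**Lemma 3 (Plateau).** *For each fixed $t_1$, we have $S=o(1)$ and $u_k=\bar A_a/m_a+o(1)$ on $[\sqrt\alpha,t_1]$. For each small $\delta$, there is a fixed $t_1$ after which*
$$\rho:=\sum_a\big(|A_a-A_a^*|+|B_a|\big)\le C\delta^2,\qquad S\le C\delta,$$
*for as long as $\max(R,V)\le2\delta$.*

*Proof.* The first claim follows from Lemma 2, (4) and Grönwall's inequality. Choose $t_1$ with $\rho(t_1)\le\delta^2$.

While $\rho$ is small and $\max(R,V)\le2\delta$, we have $S=O(\rho+\delta)$ and $1/u_k=m_a/A_a+O(\delta)$. Summing (4) gives
$$\dot A_a=m_a\Gamma_a(A_a)+O(\rho^2+\delta^2),\qquad \dot B_a=m_a\Big(\frac{aH}{A_a}-K_a(A_a)\Big)B_a+O(\rho^2+\delta^2).$$
We have $\Gamma_a'<0$. The coefficient of $B_a$ is negative at $A_a^*$, by Lemma 5(e) when $a=1$ and trivially when $a=-1$. Thus $\dot\rho\le-c\rho+C(\rho^2+\delta^2)$, which keeps $\rho$ at $O(\delta^2)$. ∎

We say that GF **escapes at time $T$** if its test error at $T$ is at most $e_{\rm lin}-c_*$, and $L_P(W(t))\le L_{\rm lin}-c_*$ for all $t\ge T$. The constant $c_*>0$ is fixed in the next proof.

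**Lemma 4 (Escape).** *Let $t_*\ge t_0$, possibly depending on $\alpha$. Suppose $\max(R,V)=o(1)$ on $[t_0,t_*]$. Suppose also that $V>0$, $R\le V$ and $\kappa=o(V)$ at time $t_*$. Then GF escapes at a time*
$$T=t_*+(1+o(1))\,\lambda^{-1}\log(1/V(t_*)).$$
*Moreover, $S=o(1)$ on $[\sqrt\alpha,T']$ whenever $T-T'\to\infty$.*

*Proof.* Fix a small $\delta$, and let $T=T_\delta$ be the first time after $t_*$ at which $V=\delta$. By Lemma 3, (6) applies up to $T$ with $\zeta=C\delta$. Hence $R\le V$ and $\dot V\asymp V$ throughout. Outside a bounded time interval, $\dot V=(\lambda+O(\delta))V$.

This gives the formula for $T$ with relative error $O(\delta)$. For each fixed $\delta'<\delta$, the difference $T_\delta-T_{\delta'}$ is bounded, and $S\le C\delta'$ on $[\sqrt\alpha,T_{\delta'}]$. Letting $\delta'\to0$ gives the stated formula and the last claim.

*Test error.* At time $T$, (6) gives $R=O(\delta^2)$, and Lemma 3 gives $B_a=O(\delta^2)$. So every negative neuron has $v_k=O(\delta^2)$. Some positive neuron has $v_k\ge c\delta$, and another has $v_k\le-c\delta$. It follows that $f>0$ when $x_1>-c'\delta|x_2|$, for a small constant $c'$. By (2), $f<0$ when $x_1<-C\delta|x_2|$.

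Up to a null set, the classifier therefore differs from $\mathrm{sign}(x_1)$ on a cone $\mathcal C$ with
$$\{x_1<0,\ |\xi|<c'\delta\}\subset\mathcal C\subset\{x_1<0,\ |\xi|\le C\delta\}.$$
Its error is $e_{\rm lin}-\mathbb E[y;\mathcal C]$. On the line $x_1=0$, the ratio of the positive to the negative class density is $\cosh(\mu x_2)$. So the angular density of the signed measure $y\,d\mathcal D$ is positive at $\pm e_2$. It is also continuous, which gives $\mathbb E[y;\mathcal C]\ge c\delta$.

*Loss.* At the time $t_1$ of Lemma 3, the loss is $L_{\rm lin}+O(\delta^4)+o(1)$. On $[T-1,T]$ we have $\|\dot W\|\ge c\dot V\ge c\delta$, so the loss drops by at least $c\delta^2$. It never increases. Fixing $\delta$ small enough determines $c_*$. ∎

### A.2 Large Samples

**Theorem 3 (Full version of Theorem 1).** *Let Assumption 1 hold and fix $\epsilon\in(0,1)$. Let $P$ be the population, or an i.i.d. or mirrored sample with $n\ge\alpha^{-\nu-\epsilon}$. Put $T_\alpha=(\nu/\lambda)\log(1/\alpha)$. With probability $1-o(1)$, we have $S=o(1)$ on $[\sqrt\alpha,(1-\epsilon)T_\alpha]$, and GF escapes at a time $(1+o(1))T_\alpha$.*

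*Proof.* Fix $\zeta$ much smaller than $\epsilon$. By Lemma 2, for large $\tau$ we have $S\le\zeta$ and $A_+=m_+F_+t\,(1+O(\zeta+t))$ on $[\alpha\tau,t_0]$. At the left endpoint, $R\le V\asymp_\tau\alpha$. As long as $\kappa U\le\zeta V$, (6) preserves $R\le V$ and gives
$$\frac{d\log V}{d\log t}=1-\nu+O(\zeta+t).$$
Hence $V/U\ge c_\tau\alpha^{\nu+C\zeta}$. Since $\kappa\le\alpha^{\nu+\epsilon/2}$, the condition $\kappa U\le\zeta V$ holds up to $t_0$.

As $\zeta$ is arbitrary, $V(t_0)=\alpha^{\nu+o(1)}$. Apply Lemma 4 with $t_*=t_0$. ∎

### A.3 Small Samples

**Theorem 4 (Full version of Theorem 2).** *Let Assumption 1 hold and fix $\epsilon\in(0,\nu)$. Let $P$ be a mirrored sample with $n\to\infty$ and $n\le\alpha^{-\nu+\epsilon}$.*

*(a) With probability at least $\pi_0-o(1)$, we have $S\le1/n$ for all $t\ge1$. The network then predicts $\mathrm{sign}(x_1)$ whenever $|x_1|>|x_2|/n$, and its test error is $e_{\rm lin}+O(1/n)$.*

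*(b) With probability at least $c-o(1)$, GF escapes at a time $O(\log n)$.*

*Proof.* For $s\ge0$, define the staircases
$$N_a(s)=\tfrac12P[|x_2|;\ y=a,\ 0<\xi\le s]=\frac1{4n}\sum_{i=1}^n|x_{i,2}|\,\mathbb 1\{y_i=a,\ |\xi_i|\le s\}.$$
Because $P$ is mirrored, $P[qx_2;ax_1>0]$ vanishes when $f$ is replaced by $f_0$. By (2), it is therefore $O(US)$. For $s_k\ne0$, (3) and (7) give
$$\tfrac d{dt}|v_k|=N_a(|s_k|)-N_{-a}(|s_k|)+O(US).\tag{8}$$
A jump located exactly at $|s_k|$ may again be counted fractionally.

Fix a small $\zeta\le t_0$. Choose $\tau$ so that $S\le\zeta$ and $\dot u_k,\,u_k/t=F_a+O(\zeta)$ on $[\alpha\tau,\zeta]$. On this interval, a neuron attaining $S$ satisfies
$$u_k\dot S\le N_a(S)-N_{-a}(S)-(F_a-C\zeta)S.\tag{9}$$
By Lemma 6(b), $N_a(S)=(H_a+O(\zeta))S+O(\kappa)$. Also $1-aH/F_a\ge\nu$ for both signs. Hence $t\dot S\le-(\nu-C\zeta)S+C\kappa$, and so
$$S(t)\le C_\zeta(\alpha/t)^{\nu-C\zeta}+C\kappa\qquad\text{on }[\alpha\tau,\zeta].\tag{10}$$
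Put $t_2=\alpha^{\epsilon/4}$ and take $\zeta$ much smaller than $\epsilon$. The bound on $n$ then gives
$$tS=o(1/n)\ \text{ on }[\alpha\tau,t_2],\qquad S\le C\kappa\ \text{ on }[t_2,\zeta].\tag{11}$$

**Part (a).** For small $\beta>0$, let $\mathcal E_\beta$ be the event that
$$N_a(s)\le(F_a-\beta)s\qquad\text{for both signs and all }0\le s\le\kappa\log n .$$
By Lemma 7, its probability tends to $\prod_a\big(1-H_a/(F_a-\beta)\big)$.

Take $\zeta$ much smaller than $\beta$. On $\mathcal E_\beta$, (9) and (11) give $t\dot S\le-c\beta S$ on $[t_2,\zeta]$. Since $n\le1/\alpha$,
$$S(\zeta)\le C_\zeta\,\kappa\,\alpha^{c\beta\epsilon}=o(1/n).$$
Let $\xi_{\min}=\min_i|\xi_i|$. We have $\Pr(\xi_{\min}\le s)\le Cns$. So, after discarding probability $o(1)$, we may assume $S(\zeta)=o(\xi_{\min})$.

While $S<\xi_{\min}$, all neurons of sign $a$ are active on exactly the samples with $ax_1>0$. They share one velocity, and $(\dot A_a,\dot B_a)=-m_a\nabla\Lambda_a(A_a,B_a)$, where
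$$\Lambda_a(A,B)=P\big[\log(1+e^{-y(Ax_1+Bx_2)});\ ax_1>0\big].$$
This function is convex, and it is even in $B$.

Compare with the solution started at $(A_a(\zeta),0)$. That solution stays on $B=0$. Its first coordinate is nondecreasing, because it solves a scalar autonomous equation with positive initial velocity $m_a(F_a+O(\zeta))$. Gradient flows of convex functions are nonexpansive, so
$$|B_a(t)|\le|B_a(\zeta)|,\qquad A_a(t)\ge A_a(\zeta)-|B_a(\zeta)|.$$
Each neuron moves by $1/m_a$ times the displacement of $(A_a,B_a)$. Hence $u_k(t)\ge u_k(\zeta)/2$ and $|v_k(t)|\le|v_k(\zeta)|+2|B_a(\zeta)|$. This gives $S(t)\le CS(\zeta)<\xi_{\min}$, so these bounds hold for all $t\ge\zeta$. Letting $\beta\to0$ proves (a).

**Part (b).** Choose $C_0$ with $u_k\le C_0t$ for all $t\ge\alpha\tau_0$. Put $M(s)=N_+(s-)-N_-(s)$. Let $\mathcal F$ be the event that
$$M\ge0\ \text{ on }[0,1/n],\qquad M(s)\ge\tfrac H2s+\tfrac{5C_0}n\ \text{ on }[1/n,\kappa\log n].\tag{12}$$

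In the Poisson limit of Lemma 7, the process $X_+-X_-$ has drift $H$. By the strong law, the infimum over $r\ge1$ of its increment on $[1,r]$, minus $H(r-1)/2$, is almost surely finite. Independently, and with positive probability, $X_-(1)=0$ and $X_+(1-)$ exceeds any given constant. Hence $\Pr(\mathcal F)\ge c-o(1)$.

Assume $\mathcal F$. By Lemma 6(b), the second bound in (12) extends up to $s=\zeta$.

*Step 1: the positive neurons stay apart.* On $[\alpha\tau,t_2]$, a positive neuron with $|v_k|\ge C_0t/n$ has $|s_k|\ge1/n$. By (8), (11) and (12), it then satisfies $\frac d{dt}|v_k|\ge4C_0/n$. By Lemma 2, every positive neuron therefore keeps its sign, and $V(t_2)\ge4C_0t_2/n$.

*Step 2: upper bounds.* Let $t_*=c_1\log n$. After time $\zeta$, while $\max(R,V)$ is small, Lemma 3 gives $u_k\asymp_\zeta1$. Also, (8) gives $|\dot v_k|\le C(S+\kappa)$. For small $c_1$, Grönwall's inequality and (11) yield $S\le n^{-3/4}$ on $[t_2,t_*]$.

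By (5) and (10), the ranges of $u_k$ up to time $t_*$ are at most
$$C_\zeta\alpha+C\int S(S+\kappa)\,dt\le C_\zeta\alpha^\nu+Cn^{-3/2}\log n=o(1/n).$$
These two bounds keep $\max(R,V)=o(1)$, so the argument does continue up to $t_*$.

The range of $v_k$ over the negative neurons is $O(\kappa)$ at time $\zeta$. By (5), it then grows at rate at most $C_\zeta\kappa$. Thus $R(t_*)\le C_\zeta\kappa\log n$.

*Step 3: growth.* We claim that two properties persist on $[t_2,t_*]$:

1. $V\ge3C_0t/n$.
2. The values $v_k$ of the positive neurons satisfy $\min v_k\le0\le\max v_k$.

Suppose $V\ge2C_0t/n$. Suppose also that all these $v_k$ are positive, and that the smallest has slope below $\xi_{\min}$. Then $B_+\ge V\ge cU/n$. By (2) and (3), the smallest $v_k$ has derivative
$$P[qx_2;x_1>0]=-\partial_B\Lambda_+(A_+,B_+)+O\big(US(S+\kappa)\big)\le-cB_++o(U/n)<0.$$
Here we used that $\Lambda_+$ is even in $B$, and that $\partial_B^2\Lambda_+\ge c$ by Lemma 6(a). So the minimum cannot become positive. By symmetry, the maximum cannot become negative.

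Given property 2 and $V\ge2C_0t/n$, one of the two extreme neurons has $|s_k|\ge V/(2\max_l u_l)\ge1/n$. Subtract their equations (3), and apply (7) and (12). This gives
$$\dot V\ge\frac{HV}{4\max_l u_l}+\frac{4C_0}n .$$
This preserves property 1 strictly, which proves the claim.

The $u_l$ are bounded, so the last inequality also gives $V(t_*)\ge n^{-1+c_2}$ for some fixed $c_2>0$. Hence $R\le V$ and $\kappa=o(V)$ at time $t_*$. Lemma 4 completes the proof. ∎

### A.4 Auxiliary Results

**Lemma 5 (Population Gradient).** *For $w\ne0$, let $g(w)=\frac12\mathbb E[yx;\,w^\top x>0]$, and let $h_a(s)=g_2(a,as)-s\,g_1(a,as)$.*

*(a) $g_1\ge c$, and $g_1(a,as)=F_a+O(s^2)$.*

*(b) $g_2(w)$ has the sign of $w_2$, and $g_2(a,as)=aHs+O(s^2)$.*

*(c) On each bounded interval, $\mathrm{sign}(s)\,h_a(s)\le-c|s|$.*

*(d) $H_+/F_+<0.61$ and $H_-/F_-<0.27$. In particular, $\nu\in(0,1)$ and $\pi_0>1/4$.*

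*(e) $H<A_+^*K_+(A_+^*)$.*

*Proof.* The expansions in (a) and (b) follow from (3) with $P=\mathcal D$ and $q=y/2$.

For (d), we have $4F_\pm>\psi(\mu_1)-\psi(-\mu_1)=\mu_1\ge0.8$. Also $4H_+\le\max_z(1+z^2)\phi(z)=2\phi(1)<0.484$, and $4H_-\le\phi(0.8\sqrt2)<0.211$.

For the signs, by symmetry take $w=(\cos\theta,\sin\theta)$ with $\theta\in[0,\pi]$. Put $b=\mu_1\cos\theta$, $r=\mu\sin\theta$, $b_\pm=b\pm r$ and $b_0=-\mu_3\cos\theta$. The truncated Gaussian mean gives, as in [1, Proposition 2],
$$8g=\Phi(b_+)(\mu_1,\mu)+\Phi(b_-)(\mu_1,-\mu)+2\Phi(b_0)(\mu_3,0)+\big(\phi(b_+)+\phi(b_-)-2\phi(b_0)\big)w .$$

For (b), use $\phi(b+z)+\phi(b-z)\ge2\phi(b)e^{-z^2/2}$, together with $\phi(b_0)\le\phi(b)$ and $\mu^2/r\ge r$. For $0<\theta<\pi$, these give
$$\frac{8g_2}{\sin\theta}\ge2\phi(b)\int_0^r(r-z)e^{-z^2/2}dz>0 .$$

For (c), let $\gamma=\arctan(\mu/\mu_1)\le\pi/4$, so that $b_\pm=\mu_3\cos(\theta\mp\gamma)$. Then
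$$\tfrac8{\mu_3}(g_1\sin\theta-g_2\cos\theta)=\Phi(b_+)\sin(\theta-\gamma)+\Phi(b_-)\sin(\theta+\gamma)+2\Phi(b_0)\sin\theta.\tag{13}$$
This is positive for $\gamma\le\theta\le\pi/2$. For $0<\theta<\gamma$, we have $0<b_-<b_+$, and the first two terms sum to
$$\frac{\mu_3}2\Big(\frac{\Phi(b_-)}{b_-}\sin(2\gamma+2\theta)-\frac{\Phi(b_+)}{b_+}\sin(2\gamma-2\theta)\Big).$$
This is nonnegative, because $\Phi(z)/z$ decreases on $z>0$ and $\cos2\gamma\ge0$. Hence $h_+(s)<0$ for $s>0$.

Positivity of (13), with (b), also gives $g_1>0$ on $(0,\pi/2]$. At $\theta=0$ we have $g_1=F_+$. On $[\pi/2,\pi]$ we have $8g_1\ge\mu_3-2\phi(0)>0$. Compactness proves (a). Now (a) and (b) give $h_-(s)<0$ for $s>0$. Since $h_a$ is odd and $h_a'(0)=aH-F_a<0$, (c) follows.

For (e), write $A=A_+^*$. The log-odds of $y$ given $x_1$ equal $(\mu_1+\mu_3)x_1+\mu^2/2$. So $\Gamma_+(2\mu_1)>0$, and $A>2\mu_1$. Dropping the negative class and integrating by parts gives
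$$AK_+(A)\ge H_++\frac{1+\mu^2}2\int_0^\infty(\mu_1-z)\,p(-Az)\,\phi(z-\mu_1)\,dz .$$
The weight multiplying $\mu_1-z$ is proportional to $e^{-z^2/2}$ times the decreasing function $e^{\mu_1z}p(-Az)$. Under this weight, the mean of $z$ is at most $\sqrt{2/\pi}<0.8\le\mu_1$. So the integral is positive. ∎

**Lemma 6 (Sampling).** *For i.i.d. or mirrored samples, the following hold with probability $1-o(1)$.*

*(a) $(P-\mathcal D)[qx\chi_k]=o(1)$ uniformly over $W$ in a fixed bounded set. Also $P[\|x\|^2]\le C$ and $P[x_2^2;\,x_1>0,\|x\|\le1]\ge c$.*

*(b) For all $s\le1$ and all intervals $I\subset[-s,s]$,*
$$\tfrac12P[|x_2|;y=a,\xi\in I]=(H_a+O(s)+o(1))|I|+O(\kappa),\qquad P[x_2^2;\xi\in I]\le C(|I|+\kappa).$$

*Proof.* A mirrored sample is the average of two empirical measures of i.i.d. samples, so we treat the i.i.d. case.

Part (a) is the uniform law of large numbers. The functions involved are products of a compact Lipschitz-parametrized family and half-plane indicators, with integrable envelope $\|x\|$.

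For (b), under $\mathcal D$ both integrals have smooth densities in $\xi$. The first density equals $H_a$ at $\xi=0$. Partition $[-1,1]$ into cells of length about $\kappa$, and truncate at $x_2^2\le C\log n$. With probability $1-o(1)$ the truncation affects no sample, and it changes expectations by $O(n^{-2})$.

In each cell, the unnormalized sum has variance $O(\log^4n)$ and summands $O(\log n)$. By Bernstein's inequality, it deviates from its mean by more than $\log^3n$ with probability at most $2e^{-c\log^2n}$. Take a union bound over the cells. Any interval consists of whole cells and at most two partial ones, which gives (b). ∎

**Lemma 7 (Poisson Limit).** *On $0\le r\le n\kappa\log n$, the pair of processes $nN_\pm(r/n)$ is within total variation $o(1)$ of independent compound Poisson processes $X_\pm$. These have positive jumps and satisfy $\mathbb EX_a(r)=H_ar$. For every $F>H_a$,*
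$$\Pr\big(X_a(r)\le Fr\text{ for all }r\ge0\big)=1-H_a/F .$$

*Proof.* Let $s=\kappa\log n$, and consider the marked points $(\xi_i,x_{i,2},y_i)$ with $|\xi_i|\le s$. Replacing this binomial process by a Poisson process costs $O(ns^2)$ in total variation. Freezing its intensity at $\xi=0$ costs another $O(ns^2)=o(1)$. The two labels then give independent processes with the stated means.

The displayed identity is the classical formula for survival with zero initial capital, also known as the continuous ballot theorem [15]. It holds for every compound Poisson process with positive jumps and mean rate below $F$. ∎

*Proof of Proposition 1.* Use the notation from the proof of Lemma 5. The error in direction $\theta$ is
$$\tfrac14\big(\Phi(-b-r)+\Phi(-b+r)\big)+\tfrac12\Phi(b_0).$$
If $b<0$, this is at least $1/2$. If $b\ge0$, the bracket is nondecreasing in $r\ge0$, so it is at least $2\Phi(-\mu_1)$. Finally, $\Phi(b_0)\ge\Phi(-\mu_3)$. ∎

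*Proof of Proposition 2.* Fix $\zeta<1$ below all the ratios $|z_{k,2}/z_{k,1}|$. Choose $t'$ small and $n_0$ large. Then, with probability $1-\epsilon$, (1) is uniformly as close to $g(w_k)$ as we wish for $j\eta\le t'$.

By Lemma 5(a,b), every step adds $\eta$ to $u_k$. Whenever $|v_k|\ge\zeta|u_k|$, it also adds $a_k\eta\,\mathrm{sign}(v_k)$ to $v_k$. By induction, each positive neuron equals $\alpha z_k+j\eta(1,\mathrm{sign}\,z_{k,2})$, and each negative neuron has $|v_k|\le\zeta u_k+\eta$ for $j\ge1$. Thus $f/(j\eta)$ is within $C(\zeta+1/j)\|x\|$ of
$$\tfrac{m_-}2\big(\sigma(x_1+x_2)+\sigma(x_1-x_2)-2\sigma(-x_1)\big).$$
This function has the sign of $3x_1+|x_2|$ and vanishes only on a null set. Taking $\zeta$ small and $j_0$ large proves the first claim.

The error of this classifier is at most $\frac12\Phi(-(3\mu_1+\mu)/\sqrt{10})+\Phi(-3\mu_3/\sqrt{10})$. For fixed $\omega<3+\sqrt{10}$ we have $\mu_1<3\mu$, so both arguments exceed $\mu_1$ in absolute value by a constant factor. The error is therefore $o(e_{\rm lin})$ as $\mu\to\infty$. ∎

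## Appendix B: Discussion

Our results have four limitations.

First, Theorem 4 is proved only for mirrored samples. Without mirroring, sampling noise can carry merged neurons across many kinks. For i.i.d. samples we prove the upper bound in Theorem 3, and the lower bound remains open.

Second, we assume $\omega\ge1+\sqrt2$, whereas [1] allows $\omega\ge2$. This is necessary for alignment at every $\mu$. If $\gamma>\pi/4$ and $\pi/2-\gamma<\theta<\gamma$, then (13) is negative for large $\mu$.

Third, we prove the gain in test error at the escape time. After that time we control only the training loss, and we do not identify the final classifier. Proposition 2 likewise covers only an initial window of signGD.

Finally, as in Theorem 1 of [1], we treat gradient flow in two dimensions with a fixed outer layer. We do not analyze a step size that stays fixed as $\alpha\to0$.
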